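# From Embedding Dimension to Linear Community Detection: Sharp Limits for Link-Prediction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Link prediction (LP) pretraining provably gives linearly classifiable embeddings on the stochastic block model (SBM) when there is one embedding dimension per community. We determine how far the dimension can be lowered. If a fraction $1-\mu$ of the edges is background noise, then $d$ dimensions reduce the LP loss by at most $d\,g(\mu)+1$ nats per edge, where $g(\mu)=-\frac12\log(1-\mu^2)$. This needs no norm bound, and the coefficient is optimal. For the planted partition with $K$ communities, we find the whole trade-off between dimension, LP loss and linear-probe loss up to an additive constant. It has a sharp threshold at
$$d^\star=\frac{\log K}{g(\mu)+\mu/(1+\mu)}.$$
Above $d^\star$, every nearly optimal model has a linear classifier whose accuracy is bounded below independently of $K$. Below $d^\star$, some nearly optimal model forces accuracy $K^{-\Omega(1)}$ on every classifier. Accurate optimization implies vanishing classification error once $d\gg\log K$, although the approximation residual per edge vanishes only when $d\gg\log^2K$.

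## 1 Introduction

LP pretraining compresses a graph into one short vector per node, from which a linear classifier later reads labels. Chen, Wang and He (2026), cited below as CWH, justify this procedure on the SBM. They bound the classification error by a multiple of $\varepsilon_{\rm opt}+\varepsilon_{\rm app}$, plus a term that vanishes as the graph grows. Here $\varepsilon_{\rm opt}$ is the optimization residual and $\varepsilon_{\rm app}$ is the approximation residual. They make the latter vanish by taking the embedding dimension $d$ to be at least the number $K$ of communities.

Applications often have $d\ll K$. For example, Stolman et al. (2022) embed graphs with 13,000 and 75,000 communities in 128 dimensions. Linear separability is no obstacle, since $K$ points on a circle are already linearly classifiable. But the LP loss need not reward keeping all communities apart. We therefore ask: **how small can the dimension be before good link prediction stops implying linear community detection?**

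The answer depends on the fraction $\mu$ of edges that carry community signal. Our main inequality has the form
$$\text{LP gain per edge}\ \le\ \min_{0\le r\le\mu}\frac{(\mu-r)\,(\log K-\text{probe loss})+(1-\mu)\,d\,g(r)}{1-r}+1,$$
and a construction attains it up to an additive constant.

**Contributions.**

**(1) An optimal bound on the gain per dimension (Thm. 4).** On a general SBM with background noise, each dimension is worth at most $g(\mu)$ nats per edge. The bound covers indefinite and asymmetric decoders with node biases.

**(2) The trade-off and its threshold (Thm. 5, Cor. 6).** On the planted partition, we determine the approximation residual per edge up to $O(1)$ for all $d\ge2$ and all $K$. The classification guarantee for nearly optimal models changes sharply at $d^\star$.

**(3) The limit of the CWH guarantee (Thm. 7, Prop. 8).** The implication from small optimization residual to small classification error holds for $d\gg\log K$ and fails below $d^\star$. This applies to the graph neural network that CWH analyze.

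**Scope and limitations.** Like CWH, we condition on the risk that training attains and say nothing about training dynamics. Our probes use the true class centroids, so they correspond to the oracle part of their theorem. We assume that expected degrees do not exceed community sizes. We work with the population risk over all pairs, and transfer the results to held-out risk by letting $n\to\infty$ with the SBM fixed.

## 2 Related Work

**Low-dimensional graph embeddings.** Seshadhri et al. (2020) show that low-rank dot-product models cannot produce sparse triangle-rich graphs. Chanpuriya et al. (2020) avoid this obstruction with logistic factorizations. Closest to our construction, Stolman et al. (2022) give each block a random vector in dimension $O(\log n)$ and obtain community structure under a softmax. They also prove that this structure is unstable under perturbation. We optimize that construction and prove a matching lower bound on the loss.

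**The softmax bottleneck.** Rank limits the distributions that a softmax can represent (Yang et al., 2018). Ganea et al. (2019) express the resulting loss through maximum-entropy duality, which is the idea behind our Step 1. Recent work studies the dimension needed for sparse target distributions (Zucchet et al., 2026) and for retrieval margins (Bangachev et al., 2026). We study the best achievable loss when the target is far from representable.

**Guarantees for pretraining.** HaoChen et al. (2021) derive linear-probe guarantees from a contrastive loss. Saunshi et al. (2022) show that guarantees based on the loss alone can be vacuous. For LP, CWH (Prop. 14) prove a floor on $\varepsilon_{\rm app}$ caused by small norm bounds. Our floor is caused by the dimension and remains when the norms are unrestricted.

**Self-couplings.** Zou et al. (2026) prove that, among laws of a given variance, the Gaussian needs the most mutual information to reach a prescribed self-correlation. They also give matrix versions. Lemma 1 has the same constant, and this extremal phenomenon is theirs. Indefinite decoders require an exact regression identity, so we prove the lemma in that form. The proof uses the stochastic localization of Eldan (2013) and the entropy calculation of Eldan (2020).

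## 3 Theoretical Framework

### 3.1 Setting and Definitions

**Stochastic block model.** Node $i\in[n]$ has label $c_i\in[K]$, and community $a$ has proportion $\pi_a>0$. The edge probability of a pair is $P_{ij}=p_{c_ic_j}$. The mean density is $\bar p=\sum_{a,b}\pi_a\pi_bp_{ab}$.

**Planted partition.** Except in Theorem 4, there are $K\ge2$ communities of equal size, and
$$p_{\rm out}=(1-\mu)\bar p,\qquad p_{\rm in}=p_{\rm out}+\mu K\bar p,\qquad K\bar p\le\tfrac12 .$$
The signal fraction $\mu\in(0,1)$ is fixed. Constants $c,C>0$ and $O(\cdot)$ terms depend only on $\mu$ unless stated otherwise.

**LP risk.** Let $\sigma$ be the sigmoid and $\ell(s;p)=\log(1+e^s)-ps$. The risk of a score matrix $S$ is
$$\mathcal R(S)=\frac1{n^2}\sum_{i,j}\ell(s_{ij};P_{ij}).$$
It is minimized by $S^\star=(\operatorname{logit}P_{ij})$. We write $h$ for binary entropy and $\mathrm{kl}$ for Bernoulli relative entropy, and use
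$$-q\log q+q-q^2\ \le\ h(q)\ \le\ -q\log q+q\qquad(0\le q\le1).\tag{1}$$

**Models.** As in CWH, a model has scores $s_{ij}=b_0+z_i^\top Wz_j$, with $z_i\in\mathbb R^d$ and $W$ symmetric. We take $d\ge2$. The class consists of all models with $\|z_i\|\le R$, $\|W\|_{\rm op}\le W_{\max}$ and $|b_0|\le B_0$. The bounds may be infinite. To accommodate our constructions, we assume
$$W_{\max}R^2\ge C_1\log K,\qquad B_0\ge\log(1/\bar p)+C_1\log K$$
for a sufficiently large $C_1=C_1(\mu)$.

### 3.2 Key Quantities and Proof Strategy

**Gain and residuals.** Let $\mathcal R_d$ be the infimum of $\mathcal R$ over the class. In nats per edge, define
$$\mathrm{Gain}(S)=\frac{h(\bar p)-\mathcal R(S)}{\bar p},\qquad e_{\rm app}=\frac{\mathcal R_d-\mathcal R(S^\star)}{\bar p},\qquad e_{\rm opt}(S)=\frac{\mathcal R(S)-\mathcal R_d}{\bar p}.$$
The gain is measured against the best constant predictor. By (1), $|\mathrm{Gain}(S^\star)-\mu\log K|\le2$.

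Let $\bar z_a$ be the mean embedding of community $a$. By Jensen's inequality, replacing every $z_i$ by $\bar z_{c_i}$ cannot increase the risk. Hence $\mathcal R_d$ does not depend on $n$.

**The centroid probe.** Define
$$\hat p(a\mid z)=\frac{\exp(z^\top W\bar z_a)}{\sum_b\exp(z^\top W\bar z_b)},\qquad \mathrm{CE}=-\frac1n\sum_i\log\hat p(c_i\mid z_i).$$
Let $\mathrm{err}$ be the error rate of the linear classifier $\arg\max_a z^\top W\bar z_a$, with ties counted as errors.

**The trade-off function.** For $r\in[0,1)$ and $L\in\mathbb R$, put
$$g(r)=-\tfrac12\log(1-r^2),\qquad \kappa(r)=g(r)+(1-r)g'(r)=g(r)+\frac r{1+r},$$
$$\Phi(d,L)=\min_{0\le r\le\mu}\frac{(\mu-r)L+(1-\mu)\,d\,g(r)}{1-r}.$$
The function $\kappa$ increases from $0$ to $\infty$. The fraction has $r$-derivative $(1-\mu)(d\kappa(r)-L)/(1-r)^2$. So for $L\ge0$,
$$\Phi(d,L)=d\,[g(r)+(\mu-r)g'(r)]\quad\text{at the minimizer}\quad r=\min\{\mu,\kappa^{-1}(L/d)\}.\tag{2}$$
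In particular, $\Phi(d,L)=d\,g(\mu)$ whenever $L\ge d\kappa(\mu)$. We set $d^\star=\log K/\kappa(\mu)$.

**Three-step proof strategy.** Step 0 builds a diffuse edge distribution that the given embeddings cannot distinguish from the true one. Step 1 turns its entropy into a lower bound on the risk. Step 2 supplies the matching examples. The proofs are in Appendices A and B.

**Lemma 1 (Step 0: a diffuse kernel with prescribed means).** *Let $\alpha$ be a positive probability vector on $[K]$, let $y_1,\dots,y_K\in\mathbb R^d$ have mean $\bar y=\sum_a\alpha_ay_a$, and let $r\in[0,1)$. There is a Markov kernel $T$ on $[K]$ with $\alpha T=\alpha$ such that*
$$\sum_bT_{ab}\,y_b=r\,y_a+(1-r)\bar y\quad\text{for all }a,\qquad \sum_a\alpha_a\,\mathrm{KL}(T_a\|\alpha)\le d\,g(r).$$

*The cost does not grow with $K$.* The kernel that stays put with probability $r$, and otherwise resamples from $\alpha$, has the same means. For uniform $\alpha$, its cost is about $r\log K$.

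**Lemma 2 (Step 1: entropy → risk).** *Let $s_{ib}$ be the mean of $s_{ij}$ over $j$ in community $b$, and let $P_{ib}=p_{c_ib}$. For every $Q\in[0,1]^{n\times K}$,*
$$\mathcal R(S)\ge\operatorname{avg}\big[(Q_{ib}-P_{ib})s_{ib}+h(Q_{ib})+\mathrm{kl}(Q_{ib}\|\sigma(s_{ib}))\big],$$
*where the average is over uniform $i$ and $b\sim\pi$.*

*No curvature bound is needed.* Step 0 lets us choose $Q$ so that the first term averages to zero, however large the scores are.

**Lemma 3 (Step 2: random spherical embeddings).** *Let $u,u'$ be independent uniform unit vectors in $\mathbb R^d$. For $r\in[0,1)$, put $t=(d-1)g'(r)$ and $F=tr-(d-1)g(r)$. Then*
$$\mathbb E\,e^{t\,u^\top u'}\le e^F,\qquad t-F=(d-1)\kappa(r),\qquad 0\le F\le rt.$$

*This identifies the threshold.* A pair with identical embeddings has weight $e^t$, against $e^F$ for a typical pair. Such pairs are negligible once there are many more than $e^{t-F}$ distinct embeddings, so further distinctions earn almost nothing.

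### 3.3 Main Results

We begin with a general SBM. Let $\theta_a=\sum_b\pi_bp_{ab}/\bar p>0$ be the relative degree of community $a$. Let $S^{\rm deg}$ be the degree-only predictor, with scores $\log(\bar p\,\theta_{c_i}\theta_{c_j})$.

**Theorem 4 (Gain per dimension).** *Suppose that $p_{ab}\ge(1-\mu)\bar p\,\theta_a\theta_b$ for all $a,b$, and that $\lambda:=\bar p\max_a\theta_a/\min_a\pi_a\le1$. Then all scores of the form $s_{ij}=f_i+f'_j+x_i^\top y_j$ with $x_i,y_j\in\mathbb R^d$ satisfy*
$$\frac{\mathcal R(S^{\rm deg})-\mathcal R(S)}{\bar p}\ \le\ d\,g(\mu)+\lambda .$$

The first hypothesis says that a fraction $1-\mu$ of the edges depends on degrees alone. Part II of the next theorem shows that the coefficient $g(\mu)$ cannot be lowered for any $\mu$.

**Theorem 5 (Dimension, LP gain and probe loss).** *On the planted partition, the following hold.*

**Part I (Limit).** *Every model satisfies*
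$$\mathrm{Gain}(S)\le\Phi(d,\ \log K-\mathrm{CE})+1 .$$

**Part II (Construction).** *For every integer $1\le M\le K$, the class contains a model whose embeddings take at most $M$ distinct values and for which*
$$\mathrm{Gain}(S)\ge\Phi(d,\log M)-g(\mu)-3 .$$

*Consequently, $e_{\rm app}=\mu\log K-\Phi(d,\log K)+O(1)$.*

On the model of Part II, every probe has cross-entropy at least $\log(K/M)$. So Part I is tight up to an additive constant at each of these levels. The construction takes $W$ proportional to the identity. On this SBM, a general bilinear decoder therefore beats an inner-product decoder by at most $O(1)$ nats per edge.

**Corollary 6 (Sharp threshold).** *Let $C_0=4+g(\mu)$ and $\delta\in(0,1)$.*

*(a) There is $w_\delta>0$, depending only on $\mu$ and $\delta$, such that for $d\ge(1+\delta)d^\star$ every model satisfies*
$$\mathrm{CE}\le\frac{C_0+e_{\rm opt}(S)}{w_\delta}.$$
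*Moreover, some linear classifier on its embeddings has accuracy at least $e^{-\mathrm{CE}}$.*

*(b) For $d\le(1-\delta)d^\star$, there is a model with $e_{\rm opt}\le C_0$ on whose embeddings every classifier, linear or not, has accuracy at most $2K^{-\delta}$.*

The bound in (a) involves neither $K$ nor $e_{\rm app}$, although $e_{\rm app}$ is of order $\log K$ near the threshold. We next consider vanishing error, which is the conclusion of CWH.

**Theorem 7 (Vanishing classification error).** *On the planted partition, put $\vartheta=(\log K)/d+K^{-1/2}$.*

**Part I (Approximation).** *If $K\to\infty$ and $\log K\ll d\le K^{o(1)}$, then*
$$e_{\rm app}=(1+o(1))\,\frac{(1-\mu)\log^2K}{2d}.$$
*In particular, as $K\to\infty$, we have $e_{\rm app}\to0$ if and only if $d/\log^2K\to\infty$.*

**Part II (Guarantee).** *If $\vartheta\le c$, then every model satisfies*
$$\mathrm{err}\le\frac{16}{\mu}\,e_{\rm opt}(S)+C\vartheta\log(1/\vartheta).$$

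**Part III (Counterexample).** *If $d\le(1-\delta)d^\star$ and $K\ge K_0(\mu,\delta)$, there is a model with $e_{\rm opt}\le CK^{-\delta/4}$ on whose embeddings every classifier has error at least $c(\mu,\delta)>0$.*

For $\log K\ll d\ll\log^2K$, the excess risk per edge of every model diverges. Nevertheless, all models with $e_{\rm opt}\to0$ classify almost every node correctly.

### 3.4 Architectural Realization and Scope

CWH define their residuals on randomly held-out pairs and relative to an encoder class. Their example is a graph isomorphism network (GIN) with spectral positional encoding.

**Proposition 8 (Transfer to held-out risk).** *Fix the planted partition, $d$, the held-out fraction and finite norm bounds, and let $n\to\infty$. With probability tending to one, every encoder class satisfies $\varepsilon_{\rm app}\ge\bar p\,e_{\rm app}-o(1)$. For the GIN class of CWH (Prop. 10) with output dimension $d$,*
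$$\varepsilon_{\rm app}=\bar p\,e_{\rm app}+o(1),\qquad \varepsilon_{\rm opt}=\bar p\,e_{\rm opt}(\widehat S)+o(1)$$
*for every trained model $\widehat S$.*

Thus the requirement $d\ge K$ can be replaced by $d\gg\log K$ on this SBM. Only the output dimension shrinks, and the hidden layers keep their width.

The original bound does not reach this range. With $\gamma=\operatorname{logit}p_{\rm in}-\operatorname{logit}p_{\rm out}$, its squared separation is $2\gamma^2/K$ and its curvature constant is at most $p_{\rm out}$. Throughout the range of Theorem 7, Part I, the error bound of CWH (Thm. 6) is therefore at least $(2-o(1))K/d$.

## 4 Numerical Illustration

The table evaluates our closed-form constants. The value $\mu=1/3$ is the signal fraction of the baseline SBM in CWH. The last column is $g(\mu)/(\mu\kappa(\mu))$, the limiting share of the oracle's gain that is available at $d=d^\star$.

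| $\mu$ | nats per edge per dimension | $d^\star/\log K$ | share at threshold |
|---|---|---|---|
| $1/3$ | 0.059 | 3.24 | 0.57 |
| $1/2$ | 0.144 | 2.10 | 0.60 |
| $0.9$ | 0.830 | 0.77 | 0.71 |

In these cases, the guarantee of Corollary 6 begins while roughly 30–40% of the oracle's gain is still out of reach.

## 5 Conclusion

Background noise fixes the value of an embedding dimension for link prediction at $g(\mu)$ nats per edge. On the planted partition, the loss forces communities apart at dimension of order $\log K$, well before it can be fitted at dimension of order $\log^2K$. Between $(1+\delta)d^\star$ and large multiples of $\log K$, we prove only constant accuracy. Whether $e_{\rm opt}\to0$ forces vanishing error throughout that range remains open.

## Appendix A. Proof of Step 0 (Lemma 1)

Fix $\epsilon>0$ and put $t=-\log(1-r)$.

**(a) The process.** For a probability vector $q$, let $m$ and $\Sigma$ be the mean and covariance of the $y_a$ under $q$. Put
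$$H=(\Sigma+\epsilon I)^{-1/2},\qquad u(a)=H(y_a-m).$$
These are bounded smooth functions of $q$, and $\sum_aq(a)u(a)=0$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, with filtration $(\mathcal F_s)$. Define $q_s$ by $q_0=\alpha$ and
$$\mathrm d\log q_s(a)=u_s(a)^\top\mathrm dB_s-\tfrac12\|u_s(a)\|^2\,\mathrm ds.\tag{3}$$
If the coefficients are evaluated at the normalization of $q_s$, they are bounded and Lipschitz in $\log q_s$, so a solution exists. Itô's formula gives $\mathrm dq_s(a)=q_s(a)u_s(a)^\top\mathrm dB_s$. Hence the total mass stays equal to one, and each $q_s(a)$ is a positive martingale. Write
$$k_s=\sum_aq_s(a)\|u_s(a)\|^2=\operatorname{tr}(H_s\Sigma_sH_s)\le d.$$

Given $\mathcal F_t$, draw $X,X'$ independently from $q_t$. Their joint law $\nu(a,b)=\mathbb E[q_t(a)q_t(b)]$ has both marginals equal to $\alpha$.

**(b) Means.** We have $\mathrm dm_s=\Sigma_sH_s\,\mathrm dB_s$ and $\Sigma H^2=I-\epsilon H^2$. By the product rule, $\phi_a(s)=\mathbb E[q_s(a)(y_a-m_s)]$ satisfies
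$$\phi_a'=-\phi_a+\epsilon\,\mathbb E[q_s(a)H_s^2(y_a-m_s)].$$
By Cauchy–Schwarz, the last term has squared norm at most $\epsilon^2\,\mathbb E\operatorname{tr}(H_s^2\Sigma_sH_s^2)\le\epsilon d$. So $\phi_a(t)$ is within $\sqrt{\epsilon d}$ of $(1-r)\alpha_a(y_a-\bar y)$. Since $\sum_b\nu(a,b)y_b=\alpha_ay_a-\phi_a(t)$,
$$\Big\|\sum_b\nu(a,b)y_b-\alpha_a\big(ry_a+(1-r)\bar y\big)\Big\|\le\sqrt{\epsilon d}.\tag{4}$$

**(c) Correlation of the two samples.** The second-moment matrix of $q_s$ is a martingale. Hence $\Sigma_s$ has drift $-\Sigma_sH_s^2\Sigma_s\succeq-\Sigma_s$, and $\mathbb E[\Sigma_t\mid\mathcal F_s]\succeq e^{-(t-s)}\Sigma_s$. With $\rho_s=1-e^{-(t-s)}$, this gives
$$\operatorname{Cov}(m_t\mid\mathcal F_s)=\Sigma_s-\mathbb E[\Sigma_t\mid\mathcal F_s]\preceq\rho_s\Sigma_s.$$
Therefore
$$\mathbb E\|u_s(X)\|^2=\mathbb Ek_s,\qquad \mathbb E\,u_s(X)^\top u_s(X')=\mathbb E\|H_s(m_t-m_s)\|^2\le\rho_s\,\mathbb Ek_s.\tag{5}$$
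Also, for bounded deterministic $f$, the Itô isometry gives
$$\sum_a\mathbb E\Big[q_t(a)\int_0^tf_s\,u_s(a)^\top\mathrm dB_s\Big]=\int_0^tf_s\,\mathbb Ek_s\,\mathrm ds.\tag{6}$$

**(d) Information.** For each fixed pair $(a,b)$, set
$$v_s=\frac{u_s(a)+u_s(b)}{1+\rho_s},\qquad D(a,b)=\exp\Big(\int_0^tv_s^\top\mathrm dB_s-\frac12\int_0^t\|v_s\|^2\mathrm ds\Big).$$
Since $v$ is bounded, $\mathbb ED(a,b)=1$. It follows that
$$\mathbb E\,\frac{\nu(X,X')D(X,X')}{q_t(X)q_t(X')}=\sum_{a,b}\nu(a,b)\,\mathbb ED(a,b)=1.$$
Jensen's inequality now bounds the mutual information:
$$I(X;X')\le2\,\mathbb E\log\frac{q_t(X)}{\alpha_X}-\mathbb E\log D(X,X').$$
By (3), (5) and (6), the first term equals $\int_0^t\mathbb Ek_s\,\mathrm ds$. By (5) and (6),
$$\mathbb E\log D(X,X')\ge\int_0^t\Big(\frac2{1+\rho_s}-\frac{2+2\rho_s}{2(1+\rho_s)^2}\Big)\mathbb Ek_s\,\mathrm ds=\int_0^t\frac{\mathbb Ek_s}{1+\rho_s}\,\mathrm ds.$$
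Consequently,
$$I(X;X')\le d\int_0^t\frac{\rho_s}{1+\rho_s}\,\mathrm ds=d\int_0^r\frac{\rho}{1-\rho^2}\,\mathrm d\rho=d\,g(r).$$

Let $\epsilon\to0$ along a sequence for which $\nu$ converges. Mutual information is continuous on a finite alphabet. By (4), the kernel $T_{ab}=\nu(a,b)/\alpha_a$ of the limit has the required properties. ∎

## Appendix B. Proofs of Steps 1 and 2

**Lemma 2.** Convexity gives $\mathcal R(S)\ge\operatorname{avg}\ell(s_{ib};P_{ib})$. Now apply the identity
$$\ell(s;p)=(q-p)s+h(q)+\mathrm{kl}(q\|\sigma(s)),\tag{7}$$
which holds for every $q\in[0,1]$. ∎

**Lemma 3.** The variable $\xi=u^\top u'$ has density proportional to $(1-\xi^2)^{(d-3)/2}$. Let $\Lambda(x)=\log\mathbb Ee^{x\xi}$, and let $\mathbb E_x$ denote expectation under the tilt by $e^{x\xi}$. For $x\ge0$, integration by parts gives
$$(d-1)\Lambda'(x)=x\,\mathbb E_x(1-\xi^2)\le x\,(1-\Lambda'(x)^2).$$
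Since $g'(\rho)=\rho/(1-\rho^2)$ is increasing, $\Lambda'(x)\le\rho$ at $x=(d-1)g'(\rho)$. Integrating,
$$\Lambda(t)\le(d-1)\int_0^r\rho\,g''(\rho)\,\mathrm d\rho=F.$$
This integral is nonnegative. The other claims follow from the definitions. ∎

## Appendix C. Proof of Theorem 4

Write $f_a,f'_a,x_a,y_a$ for the community means, and put $s_{ab}=f_a+f'_b+x_a^\top y_b$. Let $\alpha_a=\pi_a\theta_a$. The edge law $e(a,b)=\pi_a\pi_bp_{ab}/\bar p$ has marginals $\alpha$. By hypothesis,
$$e=\mu\xi+(1-\mu)\,\alpha\otimes\alpha$$
for a probability law $\xi$ with marginals $\alpha$.

Apply Lemma 1 to $(\alpha,y)$ with $r=\mu$, and let $\tilde e(a,b)=\sum_{b'}\xi(a,b')T_{b'b}$. This law has marginals $\alpha$. The prescribed means give $\mathbb E_{\tilde e}\,s_{ab}=\mathbb E_e\,s_{ab}$. Data processing gives $\mathrm{KL}(\tilde e\|\alpha\otimes\alpha)\le d\,g(\mu)$.

Set $Q_{ab}=\bar p\,\tilde e(a,b)/(\pi_a\pi_b)$. Then $Q_{ab}\le\bar p\,\theta_a/\pi_b\le\lambda$ and $\operatorname{avg}Q=\bar p$. Lemma 2 with $Q_{ib}=Q_{c_ib}$, together with (1), yields
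$$\mathcal R(S)\ge\operatorname{avg}h(Q)\ge-\operatorname{avg}(Q\log Q)+\bar p(1-\lambda).$$
Put $P^0_{ab}=\bar p\,\theta_a\theta_b$. Since $\log(1+x)\le x$ and the laws $e,\tilde e$ have the same marginals,
$$\mathcal R(S^{\rm deg})\le\bar p-\operatorname{avg}(Q\log P^0).$$
The difference $\mathcal R(S^{\rm deg})-\mathcal R(S)$ is therefore at most $\bar p\,[\mathrm{KL}(\tilde e\|\alpha\otimes\alpha)+\lambda]$. ∎

## Appendix D. Proofs of Theorem 5 and Corollary 6

From now on, $T$ denotes the kernel of Lemma 1 for uniform $\alpha$ and $y_b=W\bar z_b$. We write $I_a=\mathrm{KL}(T_a\|\alpha)$. Since $s_{ib}=b_0+z_i^\top y_b$,
$$\sum_bT_{c_ib}\,s_{ib}=r\,s_{ic_i}+(1-r)\operatorname{avg}_bs_{ib},\qquad \operatorname{avg}_aI_a\le d\,g(r).\tag{8}$$

**Part I.** Let $l_{ib}=\log(K\hat p(b\mid z_i))$, which differs from $s_{ib}$ by a constant in each row. Put
$$L=\operatorname{avg}_il_{ic_i}=\log K-\mathrm{CE},\qquad N=\operatorname{avg}_{i,b}l_{ib}.$$
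Nonnegativity of $\mathrm{KL}(T_{c_i}\|\hat p(\cdot\mid z_i))$ gives $\sum_bT_{c_ib}l_{ib}\le I_{c_i}$. By (8),
$$rL+(1-r)N\le d\,g(r).\tag{9}$$

Apply Lemma 2 with $Q_{ib}=\bar p\,e^{l_{ib}}\le K\bar p$. The rows of $Q$ and $P$ have the same mean, so $s_{ib}$ may be replaced by $\log Q_{ib}$ in the first term. Using $h(q)\ge-q\log q$, we obtain
$$\mathcal R(S)\ge-\operatorname{avg}(P\log Q)=-\bar p\,[\log\bar p+\mu L+(1-\mu)N].$$
By (1), $\mathrm{Gain}(S)\le1+\mu L+(1-\mu)N$. Eliminate $N$ using (9) and minimize over $r\in[0,\mu]$.

**Part II.** Let $r$ be the minimizer for $\Phi(d-1,\log M)$, and take $t,F$ from Lemma 3. By (2),
$$t-F\le\log M,\qquad \mu t-F=\Phi(d-1,\log M)\ge\Phi(d,\log M)-g(\mu).$$
The last inequality holds because $(1-\mu)g(r)/(1-r)\le g(\mu)$ on $[0,\mu]$.

Draw $M$ independent uniform unit vectors. Each community $a$ independently chooses one of them uniformly, and we call it $u_a$. Set
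$$s_{ab}=\log\bar p-F+t\,u_a^\top u_b.$$
This model lies in the class, since $F\le t\le(\log K)/(1-\mu)$.

Two uniformly chosen communities use the same draw with probability at most $1/K+1/M$. Lemma 3 therefore gives
$$\mathbb E\operatorname{avg}e^{s_{ab}}\le\bar p\,(1+2e^{t-F}/M)\le3\bar p.$$
Since $\mathbb E\,u_a^\top u_b\ge0$, we also have $\mathbb E\operatorname{avg}(p_{ab}s_{ab})\ge\bar p(\log\bar p-F+\mu t)$. Using $\ell(s;p)\le e^s-ps$ and (1), we conclude that $\mathbb E\,\mathrm{Gain}(S)\ge\mu t-F-3$. Some realization attains this value.

The formula for $e_{\rm app}$ follows by taking $M=K$, since $\mathrm{CE}\ge0$ and $\Phi$ is nondecreasing in $L$. ∎

**Corollary 6(a).** Define $r_\delta<\mu$ by $\kappa(r_\delta)=\kappa(\mu)/(1+\delta)$, and put $w_\delta=(\mu-r_\delta)/(1-r_\delta)$. By (2), the minimizer for $\Phi(d,\log K)$ is at most $r_\delta$. Evaluating at that minimizer gives
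$$\Phi(d,\log K-\mathrm{CE})\le\Phi(d,\log K)-w_\delta\,\mathrm{CE}.$$
Part II gives $\mathrm{Gain}(S)\ge\Phi(d,\log K)-g(\mu)-3-e_{\rm opt}(S)$. Together with Part I, this bounds $\mathrm{CE}$.

Let $G_1,\dots,G_K$ be independent standard Gumbel variables. The linear classifier $\arg\max_a(z^\top W\bar z_a+G_a)$ outputs $a$ with probability $\hat p(a\mid z)$. By Jensen's inequality, its expected accuracy is at least $e^{-\mathrm{CE}}$. Some choice of the offsets attains this.

**Corollary 6(b).** Take $M=\lceil K^{1-\delta}\rceil$ in Part II. Then $\log M\ge d\kappa(\mu)$, so $\Phi(d,\log M)=\Phi(d,\log K)$ and $e_{\rm opt}\le C_0$. A classifier can output at most $M$ distinct labels on these embeddings. Its accuracy is at most $M/K\le2K^{-\delta}$. ∎

## Appendix E. Proof of Theorem 7

Write $\lambda=K\bar p\le\frac12$, so that $\mu\lambda\le p_{\rm in}\le\frac12$.

### E.1 Parts I and II

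The logit gap $\gamma=\operatorname{logit}p_{\rm in}-\operatorname{logit}p_{\rm out}$ equals $\log K+O(1)$. Define $r$, $w$ and $V$ by
$$(d-1)\kappa(r)=\gamma,\qquad w=\frac{\mu-r}{1-r},\qquad V=(1-w)\,[r\gamma-d\,g(r)].$$
Since $\kappa(r)\ge r/2$, we have $r\le C(\log K)/d$. For $\vartheta\le c$, it follows that $r\le\mu/2$, $w\ge\mu/2$ and $d\,g(r)\le C\vartheta\log K$. We prove
$$e_{\rm app}\le V+C\vartheta,\tag{10}$$
$$e_{\rm app}+e_{\rm opt}(S)\ge V+\frac{\mu}{16}\,\mathrm{err}-C\vartheta\log(1/\vartheta)\quad\text{for every model}.\tag{11}$$

**(a) The construction.** Take $t,F$ from Lemma 3, so that $t-F=\gamma$ and $t\le2\gamma$. For independent uniform unit vectors $u_a$, set
$$s_{ab}=\operatorname{logit}p_{\rm out}-F+t\,u_a^\top u_b.$$
This model lies in the class, and its diagonal blocks are exact. For $a\ne b$, put $x=t\,u_a^\top u_b-F$. The excess loss on that block is
$$\log(1-p_{\rm out}+p_{\rm out}e^x)-p_{\rm out}x\le p_{\rm out}(e^x-1-x).$$
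By Lemma 3, its expectation is at most $p_{\rm out}F$. Since $(1-r)F=r\gamma-(d-1)g(r)$, we get $e_{\rm app}\le(1-\mu)F\le V+g(r)$. This proves (10).

**(b) The comparison matrix.** Fix any model, and take its kernel $T$ at this value of $r$. Let $T^0_{ab}=r\mathbf 1_{a=b}+(1-r)/K$. Then
$$p_{ab}=\lambda[w\mathbf 1_{a=b}+(1-w)T^0_{ab}],\qquad\text{and we set}\qquad Q_{ab}=\lambda[w\mathbf 1_{a=b}+(1-w)T_{ab}].$$
By (8) and Lemma 2,
$$\mathcal R(S)-\mathcal R(S^\star)\ge\operatorname{avg}[h(Q_{ab})-h(p_{ab})]+\operatorname{avg}\mathrm{kl}(Q_{c_ib}\|\sigma(s_{ib})).\tag{12}$$

Let $\psi(x,y)=x\log(x/y)-x+y$, which lies between $0$ and $(x-y)^2/y$. Put $\eta_a=\max_bT_{ab}$. Then $I_a=\sum_b\psi(T_{ab},1/K)\ge\eta_a(\log(K\eta_a)-1)$. If $\eta_a\ge K^{-1/2}$, this is at least $\eta_a(\log K)/4$, because $K$ is large. Hence
$$\operatorname{avg}_a\eta_a\le K^{-1/2}+\frac{4d\,g(r)}{\log K}\le C\vartheta.\tag{13}$$

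**(c) The entropy term.** The rows of $Q$ and $p$ have equal sums, and $h'=-\operatorname{logit}$. Thus
$$\sum_b[h(Q_{ab})-h(p_{ab})]=\gamma(p_{aa}-Q_{aa})-\sum_b[\psi(Q_{ab},p_{ab})+\psi(1-Q_{ab},1-p_{ab})].$$
Apply the quadratic bound on $\psi$ to $\psi(Q_{aa},p_{aa})$ and to all the terms $\psi(1-Q_{ab},1-p_{ab})$. Their sum is at most
$$C\lambda\sum_b(T_{ab}-T^0_{ab})^2\le C\lambda(\eta_a+r+1/K).$$
The remaining terms sum to
$$\lambda(1-w)\sum_{b\ne a}\psi\Big(T_{ab},\frac{1-r}K\Big)\le\lambda(1-w)\,[I_a-\psi(T_{aa},1/K)+2r].$$
Let $m=\operatorname{avg}_aT_{aa}$, so $m\le C\vartheta$ by (13). Convexity gives $\operatorname{avg}_a\psi(T_{aa},1/K)\ge m\log(mK)-m$. Also, $\operatorname{avg}_a(p_{aa}-Q_{aa})\ge\lambda(1-w)(r-m)$. Combining these bounds,
$$\frac{\operatorname{avg}[h(Q_{ab})-h(p_{ab})]}{\bar p}\ge V-m\,|\gamma-\log K|-m\log(e/m)-C\vartheta\ge V-C\vartheta\log(1/\vartheta).$$

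**(d) The classification term.** By (13), all but a fraction $C\vartheta$ of the communities have $\eta_a\le w/4$. Suppose a node $i$ in such a community $a$ is misclassified. Then $s_{ib}\ge s_{ia}$ for some $b\ne a$, while $Q_{aa}\ge\lambda w$ and $Q_{ab}\le\lambda w/4$. Since $\mathrm{kl}(x\|y)\ge(\sqrt x-\sqrt y)^2$,
$$\mathrm{kl}(Q_{aa}\|\sigma(s_{ia}))+\mathrm{kl}(Q_{ab}\|\sigma(s_{ib}))\ge\tfrac12\big(\sqrt{Q_{aa}}-\sqrt{Q_{ab}}\big)^2\ge\frac{\lambda w}8.$$
So the last term of (12) is at least $\bar p\,(w/8)(\mathrm{err}-C\vartheta)$. This proves (11).

**(e) Assembly.** Subtracting (10) from (11) proves Part II. Letting $e_{\rm opt}(S)\to0$ shows that $|e_{\rm app}-V|\le C\vartheta\log(1/\vartheta)$.

In the range of Part I, we have $r\sim(\log K)/d$ and $g(r)\sim r^2/2$. Hence $V\sim(1-\mu)\log^2K/(2d)$. The remainder is $O((\log K)(\log d)/d)=o(V)$. The last claim of Part I follows because $e_{\rm app}$ is nonincreasing in $d$. ∎

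### E.2 Part III

Choose a model $S$ that is constant on communities and has $e_{\rm opt}(S)\le1/K$. By Theorem 5,
$$\mathrm{Gain}(S)\ge d\,g(\mu)-g(\mu)-4.\tag{14}$$
We find many communities with small self-scores and then merge them.

**(a) Row bounds.** Put $x_a=s_{aa}-\log\bar p$ and
$$G_a=\frac{h(\bar p)-\operatorname{avg}_b\ell(s_{ab};p_{ab})}{\bar p}.$$
Then $\operatorname{avg}_aG_a=\mathrm{Gain}(S)$ and $G_a\le\mathrm{Gain}(S^\star)\le\log K+2$.

For $0\le r\le(1+\mu)/2$, let $\omega=(1-\mu)/(1-r)\le2$. Apply (7) in row $a$ with $q=\omega\lambda T_{ab}\le1$. By (8), the linear terms average to $\bar p(\omega-1)s_{aa}$. By (1), the entropy terms average to at least $-\omega\bar p\,(\log(\omega\bar p)+I_a)$. Hence
$$G_a\le3+\omega I_a-(\omega-1)x_a.\tag{15}$$
At $r=0$ this reads $G_a\le3+\mu x_a$. With (14) and $G_a\le\log K+2$, it gives
$$\operatorname{avg}_a\max(-x_a,0)\le C\log K.\tag{16}$$

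**(b) Many self-scores are small.** Let $A=\{a:x_a\le(1-\delta/2)\log K\}$ and $\beta=|A|/K$. As a function of $\omega$, the product $\omega g(r)$ has derivative $\kappa(r)$. We can therefore fix $r\in(\mu,(1+\mu)/2]$, depending only on $\mu$ and $\delta$, with
$$\omega g(r)-g(\mu)\le(\omega-1)(1+\delta/4)\,\kappa(\mu).$$
Use (15) outside $A$ and $G_a\le\log K+2$ inside $A$. Since $d\kappa(\mu)\le(1-\delta)\log K$,
$$\mathrm{Gain}(S)\le3+d\,g(\mu)-\frac{(\omega-1)\delta}4\log K+2\beta\log K.$$
By (14), $\beta\ge(\omega-1)\delta/16$ for large $K$.

**(c) Merging.** Let $M=\lceil K^{1-\delta/4}\rceil$. Draw $M$ communities independently and uniformly from $A$. Each community in $A$ independently chooses one of these draws uniformly and adopts its embedding. Keep the decoder and all other embeddings, and call the resulting model $S'$.

With $\varphi(s)=\mathrm{kl}(p_{\rm out}\|\sigma(s))\ge0$, the risk is
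$$\mathcal R(S)=h(p_{\rm out})+\operatorname{avg}_{a,b}\varphi(s_{ab})-\mu\bar p\operatorname{avg}_as_{aa}.$$
Resampling preserves the expectation of the last term. It also preserves the expected total contribution of pairs with at most one index in $A$. A pair in $A\times A$ that uses different draws has the score of a uniform pair in $A\times A$.

Only pairs that use the same draw can add to the expected risk. They have the self-score of a uniform element of $A$, and their expected number is at most $|A|+|A|^2/M$. Moreover, $\varphi(s_{aa})\le\bar p\,(e^{x_a}+\max(-x_a,0))$. By (16),
$$\mathbb E\,\mathcal R(S')-\mathcal R(S)\le\frac2M\cdot\frac1K\sum_{a\in A}\varphi(s_{aa})\le\frac{2\bar p}{M}\big(K^{1-\delta/2}+C\log K\big)\le C\bar p\,K^{-\delta/4}.$$
So some realization has $e_{\rm opt}(S')\le CK^{-\delta/4}$. It has at most $K-|A|+M$ distinct embeddings. Every classifier therefore has error at least $\beta-M/K$, which is at least $\beta/2$ for large $K$. ∎

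## Appendix F. Proof of Proposition 8

We use two results of CWH.

1. *(App. H.)* With probability at least $1-1/n$, the population risks on the training pairs and on the held-out pairs differ by $\widetilde O(\sqrt{d/n})$, uniformly over all models that obey the norm bounds.
2. *(App. I, Steps A–C.)* For a fixed SBM with full-rank block matrix and any $u_1,\dots,u_K\in\mathbb R^d$ of norm at most $R$, with probability tending to one the GIN has parameters with $\max_i\|z_i-u_{c_i}\|=O(\sqrt{\log n/n})$. The hypothesis $d\ge K$ is used only in their Step D.

The risk over all pairs $i<j$ is a convex combination of the two risks in the first result. The diagonal has weight $1/n$ in $\mathcal R$, and the losses are bounded. Hence the held-out risk equals $\mathcal R+o(1)$ uniformly over the class. The same holds for $S^\star$, by Hoeffding's inequality for sampling without replacement. This gives the lower bound for every encoder.

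By compactness, $\mathcal R_d$ is attained by a model that is constant on communities and does not depend on $n$. The block matrix has full rank because $\mu>0$. By the second result, the GIN approximates this model uniformly. Its held-out infimum is therefore $\mathcal R_d+o(1)$, and both identities follow. ∎
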